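\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Hm}{\mathrm{H}_{\infty}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\M}{\boldsymbol{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Linear Correctors for Arbitrary Independent Blocks: Approaching the Min-Entropy Extraction Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear correctors raise the entropy rate of a true random number generator using only XOR gates. Their worst-case output min-entropy is known exactly when the raw bits are independent.
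In this paper, we allow the raw data to consist of $L$ independent $b$-bit blocks with arbitrary, possibly different distributions, each of min-entropy at least $hb$.
For $0<\eps\le 1/2$ and $L\ge\eps^{-C}$, where $C$ is an absolute constant, and for every output length $k\le n=Lb$, we construct a linear corrector with $O(n\log(1/\eps))$ gates and output min-entropy at least $\min\{k,hn\}-\eps n$. No function can guarantee more than $\min\{k,hn\}$.
The bound involves neither a seed nor a statistical error, and the required number of blocks does not depend on their length.
It extends to sources with $s$ bits of hidden memory if each block has min-entropy at least $hb$ given the state and $n\ge\eps^{-C}(b+s)$.
For these sources and $h\ge\eps$, we also construct a quadratic corrector with at least $(h-\eps)n$ output bits and an exponentially small min-entropy defect. This is impossible for linear correctors once $(1-h)b\ge1$.
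The constants are large, and the results are asymptotic.
\end{abstract}

\begin{IEEEkeywords}
Min-entropy, true random number generator, linear correctors, dependent raw bits, additive combinatorics.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} noise source of a true random number generator (TRNG) usually delivers bits that are both biased and correlated. These raw bits are compressed before use, and the designer has to justify a lower bound on the min-entropy of the result \cite{NIST}. A good post-processing method is cheap, wastes little entropy, and comes with a proof that assumes little about the noise source.

Linear correctors \cite{Dichtl,Lacharme} are among the cheapest methods. Such a corrector multiplies the vector $\cX$ of $n$ raw bits by a fixed binary $k\times n$ matrix $\G$ of rank $k$. Gruji\'c and Verbauwhede \cite{GV} proved that if the raw bits are independent and each has min-entropy at least $h$, then
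\begin{equation}\label{eq:GV}
\Hm(\G\cX)\ge k-\log_2\sum_{i=0}^n \mathfrak{A}_i\,(2^{1-h}-1)^i ,
\end{equation}
where $(\mathfrak{A}_i)$ is the weight distribution of the code generated by $\G$. The bound is tight. They used it to find correctors close to the \emph{extraction limit} $\min\{k,hn\}$, which no function can exceed on an input of min-entropy $hn$. They named more general noise sources and non-linear correctors as the next problems.

Independence of the individual bits is a strong requirement. It is much easier to argue that separate noise sources, or separate runs of a restarted source, produce independent \emph{blocks} of bits, each with a certain total min-entropy. Inside a block, some bits may be stuck and others may be complicated functions of the rest. In this setting a corrector that is excellent according to (\ref{eq:GV}) can be useless. Suppose that all blocks are uniform on the same subspace and that the corrector combines bits in equal positions of the blocks. Then every output block lies in that subspace, and the entropy rate does not increase.

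We ask whether a fixed network of XOR gates can nevertheless approach the extraction limit when nothing is known about the blocks except their independence and their min-entropy.

\subsection{Our Contributions}

We show that it can, and that a constant number of blocks suffices. Let the input consist of $L\ge\eps^{-C}$ independent blocks of any common length $b$, each of min-entropy at least $hb$. Theorem~\ref{thm:main} gives an explicit matrix with
\[
\Hm(\G\cX)\ge\min\{k,hn\}-\eps n .
\]
For $k=hn$, both the extraction efficiency and the average output min-entropy per bit are at least $1-\eps/h$. The corrector uses $O(\log(1/\eps))$ XOR gates per raw bit. To our knowledge, it was not known that such linear maps exist, even non-constructively.

The corrector is obtained from an invertible network that moves min-entropy toward the front of a word. We track the min-entropy of every prefix and show that a hyperbola bounding it from below approaches the extraction limit at a geometric rate.

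Theorem~\ref{thm:memory} carries the bound over to a single source with $s$ bits of hidden memory, provided that each block has min-entropy at least $hb$ given the state and that $n\ge\eps^{-C}(b+s)$. Theorem~\ref{thm:limits} shows that every linear corrector needs $\Omega(1/\eps)$ blocks for fixed $0<h<1$. It also shows that, for a fixed number of long blocks, correctors assembled from commuting matrices give no asymptotic improvement of the entropy rate. Finally, Theorem~\ref{thm:quadratic} adds one quadratic layer. For the same sources and $h\ge\eps$, it outputs $k\ge(h-\eps)n$ bits and makes \emph{every} output probability equal to $2^{-k}$ up to an exponentially small relative error.

\section{Preliminaries}

This section fixes the notation and the source models, and states the published results on which our proofs rely.

\subsection{Notations and Definitions}

Logarithms are to base 2. Random variables are written in calligraphic letters and matrices in bold, and binary vectors are added over $\F_2$. The min-entropy of $\cX$ is
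\[
\Hm(\cX)=-\log\max_x\Prb[\cX=x].
\]
It is additive over independent variables and is preserved by bijections. As in \cite{GV}, the extraction efficiency is the output min-entropy divided by $hn$. A construction is \emph{explicit} if its circuit can be computed in time polynomial in $n$ from the parameters, which we take to be rational.

For an $n$-bit random word $\cX$ and an integer $0\le x\le n$, let $H_{\cX}(x)$ be the min-entropy of its first $x$ bits. For $x\le x'$,
\begin{equation}\label{eq:lip}
H_{\cX}(x)\le H_{\cX}(x')\le H_{\cX}(x)+x'-x .
\end{equation}

Let $0\le h\le1$ and $s\ge0$. A \emph{$(b,h,s)$-source} of length $n=Lb$ has hidden states in a probability space $(\Omega,\nu)$ and an arbitrary random initial state $\cW_0$. For $j=1,\dots,L$, it performs two steps.
\begin{enumerate}
\item It draws $\cX_j\in\F_2^b$ from a distribution $\mu_j(\cdot\mid\cW_{j-1})$ that has min-entropy at least $hb$ for every value of the state.
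\item It draws $\cW_j$ from a distribution that depends on $(j,\cW_{j-1},\cX_j)$ and has density at most $2^s$ with respect to $\nu$.
\end{enumerate}
Independent blocks are the case $s=0$. Merging every $g$ consecutive blocks turns a $(b,h,s)$-source into a $(gb,h,s)$-source. Indeed, the bounds on the block probabilities multiply, and a mixture of densities bounded by $2^s$ is bounded by $2^s$.

\noindent\textit{Example:} A time-varying hidden Markov model with at most $2^s$ states satisfies the second condition with $\nu$ uniform. So does a sampled oscillator whose state is its phase in $\mathbb{R}/\mathbb{Z}$, if the jitter increments are independent and have density at most $2^s$. The first condition concerns whole blocks, so individual bits may be fully predictable.

\subsection{Expanders and Additive Combinatorics}

Bourgain and Yehudayoff \cite{BY} proved that there are constants $d_0$, $\lambda_0$ and $0<\alpha_0\le1$ with the following property. For every $\lambda\ge\lambda_0$, there are explicit strictly increasing partial maps $\phi_1,\dots,\phi_{d_0}$ of $\{1,\dots,\lambda\}$ to itself such that
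\[
\Bigl|\bigcup_i\phi_i(P)\Bigr|\ge(1+\alpha_0)|P|\qquad\text{whenever }|P|\le\lambda/2 .
\]
Dvir and Shpilka observed that such maps also expand subspaces. We recall the argument because we need subspaces of all dimensions.

\begin{lemma}[adapted from \cite{DS,BY}]\label{lem:expander}
There are constants $d$ and $0<\alpha\le1$ and, for each $\lambda\ge\lambda_0$, explicit binary $\lambda\times\lambda$ matrices $\M_1=\boldsymbol{I},\M_2,\dots,\M_d$ with at most one non-zero entry per row, such that every subspace $U\subseteq\F_2^\lambda$ satisfies
\[
\max_i\dim(U+\M_iU)\ge\dim U+\alpha\min\{\dim U,\lambda-\dim U\}.
\]
\end{lemma}

\begin{proof}
The matrix of a partial map $\phi$ moves coordinate $t$ to coordinate $\phi(t)$ and drops the coordinates outside its domain. Take the identity and the matrices of all $\phi_i$ and $\phi_i^{-1}$, and put $\alpha=\alpha_0/d_0$.

Let $P$ be the set of positions that occur as the last non-zero coordinate of a vector of $U$, so that $|P|=\dim U$. If $\M$ is the matrix of an increasing map $\phi$, the corresponding set for $U+\M U$ contains $P\cup\phi(P)$. If $|P|\le\lambda/2$, then $|\phi_i(P)\setminus P|\ge\alpha|P|$ for some $i$. Otherwise, the same argument for the complement $\bar P$ gives $|\phi_i(\bar P)\cap P|\ge\alpha|\bar P|$, and hence $|\phi_i^{-1}(P)\setminus P|\ge\alpha|\bar P|$.
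\end{proof}

For $S,S'\subseteq\F_2^\lambda$, the additive energy $E(S,S')$ is the number of solutions of $x+y=x'+y'$ with $x,x'\in S$ and $y,y'\in S'$. We write $E(S)=E(S,S)$. Then $E(S)\le|S|^3$, and the Cauchy--Schwarz inequality gives $E(S,S')^2\le E(S)E(S')$.

Let $K\ge2$. By the Balog--Szemer\'edi--Gowers theorem \cite[Sec.~2.5]{TV}, a non-empty set with $E(S)\ge|S|^3/K$ has a subset $S'$ with $|S'|\ge K^{-O(1)}|S|$ and $|S'+S'|\le K^{O(1)}|S'|$. By the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{GGMT}, a set with $|S'+S'|\le K'|S'|$ is covered by at most $2(K')^{12}$ cosets of a subspace of size at most $|S'|$. Together, they give the following statement.

\begin{lemma}[from \cite{TV,GGMT}]\label{lem:pfr}
There is an absolute constant $C_0>0$ such that, if $K\ge2$, $S\ne\varnothing$ and $E(S)\ge|S|^3/K$, then some coset of a subspace of size at most $|S|$ contains at least $K^{-C_0}|S|$ elements of $S$.
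\end{lemma}

We also use Weil's bound \cite[Thm.~5.38]{LN}. For a polynomial $q$ of odd degree over $\F_{2^m}$,
\begin{equation}\label{eq:weil}
\Bigl|\sum_{u\in\F_{2^m}}(-1)^{\mathrm{Tr}\,q(u)}\Bigr|\le(\deg q-1)\,2^{m/2}.
\end{equation}

\section{Previous Work}

Lacharme \cite{Lacharme} bounded the output min-entropy through the minimum distance of the code. The tight bound (\ref{eq:GV}) was later complemented by the $\ell_2$ and statistical distance estimates of Sk\'orski, Soto and G\"unl\"u \cite{SSG}. These bounds concern independent bits. Zhou and Bruck \cite{ZB} analyzed random matrices in statistical distance, including on a restricted class of hidden Markov sources. Dodis, Guo, Stephens-Davidowitz and Xie \cite{DGSX} studied a fixed linear update rule on blocks with an arbitrary distribution. Their blocks are independent and identically distributed, the output is a single block, and their convergence bound requires a number of blocks that grows with $b$.

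Much more is known for non-linear functions. Barak, Impagliazzo and Wigderson \cite{BIW} extracted from a constant number of independent sources of any constant entropy rate. Kamp, Rao, Vadhan and Zuckerman \cite{KRVZ} extracted nearly all the entropy of small-space sources, assuming a bound only on the total min-entropy. Doron and Goodman \cite{DG} and Li \cite{Li} recently extracted nearly all the entropy of just two sources with low error. In these respects, their results are stronger than ours. However, they guarantee a statistical distance $\delta$ from the uniform distribution, which by itself certifies at most $\log(1/\delta)$ bits of min-entropy. Their guarantees therefore do not imply our bounds, even if linearity is set aside. Condensers with no statistical error are used, for example, in \cite{BCGSZ}, where the output is much shorter than the input entropy.

The closest technique is due to Li and Zhong \cite{LZ}. They combined dimension expanders with the polynomial Freiman--Ruzsa theorem to obtain a linear \emph{somewhere} condenser. It maps one source to several shorter words, an unknown one of which has a higher entropy rate. Lemma~\ref{lem:count} below is a counting form of their basic step, which we prove for all entropy rates. Our main addition is a way to turn this small gain into a single output that retains nearly all the min-entropy. The use of repeated invertible steps on independent words follows Ar{\i}kan's polarization \cite{Arikan}. Fixing the good positions in advance is in the spirit of the universal polarization of \c{S}a\c{s}o\u{g}lu and Wang \cite{SW}.

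\section{Approaching the Extraction Limit}

Put $T=d+2$. For $\lambda\ge\lambda_0$ and $v_1,\dots,v_T\in\F_2^\lambda$, define
\[
\Sigma(v_1,\dots,v_T)=\bigl(v_{i+2}+v_1+\M_iv_2\bigr)_{i=1}^d .
\]
The map $(v_1,\dots,v_T)\mapsto(\Sigma(v_1,\dots,v_T),v_1,v_2)$ is invertible. We will show that its first part receives more than its proportional share of the min-entropy. We begin by bounding the number of inputs from a product set that have the same image under $\Sigma$.

\begin{lemma}\label{lem:count}
There is an absolute rational constant $0<\kappa\le1$ with the following property. Let $0\le e\le\lambda$, and let $S_1,\dots,S_T\subseteq\F_2^\lambda$ have at most $2^e$ elements each. Then the set
\[
A=\{(x,y)\in S_1\times S_2:\ x+\M_iy\in S_{i+2}\text{ for }1\le i\le d\}
\]
satisfies $|A|\le2^{1+2e-\kappa\min\{e,\lambda-e\}}$.
\end{lemma}

\begin{proof}
Assume that $A\neq\varnothing$. Put $N=2^e$ and write $|A|=2N^2/K$, so that $K\ge2$. We must show that $\log K\ge\kappa\min\{e,\lambda-e\}$.

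\textit{Step 1: a coset for $x$.} We say that a set \emph{carries} the pairs of $A$ whose first component it contains. Suppose that $S\subseteq S_1$ carries at least $N^2/K$ pairs. Then $|S|\ge N/K$. Since $\M_1=\boldsymbol{I}$, the sums $x+y$ of these pairs lie in $S_3$, and the Cauchy--Schwarz inequality gives $E(S,S_2)\ge N^3/K^2$. Hence
\[
E(S)\ge E(S,S_2)^2/N^3\ge|S|^3/K^4 .
\]
By Lemma~\ref{lem:pfr}, a coset of a subspace of size at most $N$ contains at least $NK^{-4C_0-1}$ elements of $S$.

Starting from $S=S_1$, remove the elements of such a coset repeatedly until the remainder carries fewer than $N^2/K$ pairs. There are at most $K^{4C_0+1}$ removals, and the removed elements carry more than $N^2/K$ pairs. Thus, with $D=4C_0+2$, some coset $x_0+U$ with $|U|\le N$ carries at least $N^2K^{-D}$ pairs.

\textit{Step 2: a coset for $y$.} For each coset $B$ of $U$, let $A_B=A\cap((x_0+U)\times B)$. A pair is determined by $y$ and $x+y$, so
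\[
|A_B|\le|S_2\cap B|\,|S_3\cap(x_0+B)| .
\]
By the Cauchy--Schwarz inequality, $\sum_B|A_B|^{1/2}\le N$. Since $\sum_B|A_B|\ge N^2K^{-D}$, some $B$ satisfies $|A_B|^{1/2}\ge NK^{-D}$. As $|A_B|\le|U|^2$, we obtain
\begin{equation}\label{eq:dimU}
e-D\log K\le\dim U\le e .
\end{equation}

\textit{Step 3: expansion.} On $(x_0+U)\times B$, the map $(x,y)\mapsto x+\M_iy$ takes each of its values $|U|^2/|U+\M_iU|$ times. It maps $A_B$ into $S_{i+2}$. Therefore
\[
N^2K^{-2D}\le|A_B|\le\frac{N|U|^2}{|U+\M_iU|}\le\frac{N^2|U|}{|U+\M_iU|},
\]
and $\dim(U+\M_iU)-\dim U\le2D\log K$ for every $i$. Lemma~\ref{lem:expander} and (\ref{eq:dimU}) now give
\[
\alpha\bigl(\min\{e,\lambda-e\}-D\log K\bigr)\le2D\log K .
\]
Any positive rational $\kappa\le\alpha/(3D)$ satisfies the claim.
\end{proof}

Next, we apply $\Sigma$ to segments in the middle of $T$ words. A segment may depend arbitrarily on the bits before it. The following lemma needs only the min-entropies of two prefixes, and no bound on conditional min-entropy.

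\begin{lemma}\label{lem:mix}
Let $(\cP_j,\cV_j)$, $1\le j\le T$, be independent pairs of random words with $\cV_j\in\F_2^\lambda$. Let $f$ be real and $0\le e\le\lambda$. If $\Hm(\cP_j)\ge f$ and $\Hm(\cP_j,\cV_j)\ge f+e$ for all $j$, then
\[
\Hm\bigl(\cP_1,\dots,\cP_T,\Sigma(\cV_1,\dots,\cV_T)\bigr)\ge Tf+de+\kappa\min\{e,\lambda-e\}-4 .
\]
\end{lemma}

\begin{proof}
Fix an outcome $(p_1,\dots,p_T,z_1,\dots,z_d)$ and put $g_j(v)=2^{f+e}\,\Prb[\cP_j=p_j,\cV_j=v]$. The probability of the outcome is
\begin{equation}\label{eq:multi}
2^{-T(f+e)}\sum_{x,y}g_1(x)g_2(y)\prod_{i=1}^dg_{i+2}(x+\M_iy+z_i).
\end{equation}
The hypotheses give $0\le g_j\le1$ and $\sum_vg_j(v)\le2^{\lceil e\rceil}$. The vertices of the polytope defined by these inequalities are the indicator functions of sets of size at most $2^{\lceil e\rceil}$. The sum in (\ref{eq:multi}) is linear in each $g_j$, so it is largest when every $g_j$ is a vertex. Apply Lemma~\ref{lem:count} with $\lceil e\rceil$ in place of $e$, translating the set with index $i+2$ by $z_i$. The sum is then at most $2^{4+2e-\kappa\min\{e,\lambda-e\}}$. Since $T-2=d$, the lemma follows.
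\end{proof}

To iterate this gain, we need a lower bound on the prefix min-entropies that keeps its shape. For real $k$ and $\sigma>0$, define
\[
r(x)=\sqrt{(x-k)^2+4\sigma^2},\qquad F_{k,\sigma}(x)=\frac{x+k-r(x)}2,\qquad\omega(x)=\frac{\sigma^2}{r(x)} .
\]
The function $r$ is 1-Lipschitz, and $F=F_{k,\sigma}$ satisfies
\begin{equation}\label{eq:deriv}
0<F'<1,\qquad F'(1-F')=\sigma^2/r^2,\qquad F''=-2\sigma^2/r^3 .
\end{equation}
Since $\min\{x,k\}-F(x)=2\sigma^2/(r(x)+|x-k|)$, we have
\begin{equation}\label{eq:gap}
\omega(x)\le\min\{x,k\}-F(x)\le\sigma .
\end{equation}
Moreover, $-\partial F/\partial\sigma=2\sigma/r$ is non-decreasing in $\sigma$. Hence, for $0<\theta<1$,
\begin{equation}\label{eq:shrink}
F_{k,(1-\theta)\sigma}(x)\le F_{k,\sigma}(x)+2\theta\,\omega(x).
\end{equation}

We call an $n$-bit random word $\cX$ \emph{$(k,\sigma)$-sorted} if $\Hm(\cX)\ge k$ and $H_{\cX}(x)\ge F_{k,\sigma}(x)$ for all integers $0\le x\le n$. The next lemma reduces $\sigma/n$ by a constant factor. Its proof cuts the words into cells of length about $\gamma r(x)$ for a small constant $\gamma$. On a cell, Lemma~\ref{lem:mix} gains an amount of order $\gamma\omega$, whereas the curvature of $F$ costs only an amount of order $\gamma^2\omega$.

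\begin{lemma}\label{lem:round}
There are absolute constants $0<\theta<1/2$ and integers $Q\ge4$ and $n_0\ge1$ with the following property. For $0\le k\le n$ and $\sqrt{n_0n}\le\sigma\le n$, there is an explicit invertible linear map on $Qn$ bits that turns any $Q$ independent $(k,\sigma)$-sorted $n$-bit words into a $(Qk,(1-\theta)Q\sigma)$-sorted word. Each output bit is the sum of at most three input bits.
\end{lemma}

\begin{proof}
Put
\[
\beta=\kappa/T,\quad\gamma=\beta/1000,\quad R=\lceil1/\gamma\rceil,\quad Q=RT,\quad\theta=\beta\gamma/4,
\]
and choose an integer $n_0\ge\max\{\lambda_0/\gamma,\,100/(\beta\gamma)\}$. On $[0,n]$ we have $2n_0\le r(x)\le3n$ and $\omega(x)\ge n_0/3$. Consequently,
\begin{equation}\label{eq:large}
\gamma r(x)\ge\max\{\lambda_0,2\},\qquad 4/T\le0.06\,\beta\gamma\,\omega(x).
\end{equation}

\textit{Step 1: the cells.} Start at $0$ and repeatedly pass from $a$ to $a+\lceil\gamma r(a)\rceil$, as long as the result is at most $n$. At least one step is possible. Then move the last point to $n$. This gives integers $0=a_0<\dots<a_J=n$, and the lengths $\lambda_i=a_i-a_{i-1}$ of the cells $[a_{i-1},a_i]$ satisfy
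\[
\gamma r(a_{i-1})\le\lambda_i\le4\gamma r(a_{i-1}).
\]
A union of at most two adjacent cells with left endpoint $a$ has length at most $9\gamma r(a)$. On it, $r$ therefore varies by a factor of at most $1.01$.

Let $[u,v]$ be a subinterval of such a union and let $x\in[u,v]$. Write $\lambda=v-u>0$ and $e=F(v)-F(u)$. Then $0\le e\le\lambda\le10\gamma r(x)$. The error of linear interpolation is at most $\lambda^2\max|F''|/8$, so (\ref{eq:deriv}) gives
\begin{equation}\label{eq:chord}
F(u)+\frac{x-u}{\lambda}\,e\ge F(x)-30\gamma^2\omega(x).
\end{equation}
By the mean value theorem, $e=\lambda F'(\xi)$ for some $\xi\in[u,v]$. By (\ref{eq:deriv}), $\min\{e,\lambda-e\}$ lies between $\lambda\sigma^2/r(\xi)^2$ and twice that value. Thus
\begin{align}
\min\{e,\lambda-e\}&\le30\gamma\,\omega(x),\label{eq:upper}\\
\min\{e,\lambda-e\}&\ge0.9\gamma\,\omega(x)\quad\text{if $[u,v]$ is a cell.}\label{eq:lower}
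\end{align}

\textit{Step 2: mixing.} Take $T$ of the input words and cut each of them at the points $a_i$. For $i=1,\dots,J$ in turn, let $\cV_1,\dots,\cV_T$ be their segments in the $i$-th cell, and output $\Sigma(\cV_1,\dots,\cV_T)$ followed by $\cV_1$ and $\cV_2$. This is an invertible map. Denote its $Tn$-bit output by $\cY$.

Put $m_i=a_{i-1}+d\lambda_i/T$, so that $Tm_i$ is an integer. The first $Tm_i$ bits of $\cY$ are a bijective function of the $T$ input prefixes of length $a_{i-1}$ together with the value of $\Sigma$ on the $i$-th cell. Apply Lemma~\ref{lem:mix} with $f=F(a_{i-1})$ and $e=F(a_i)-F(a_{i-1})$. It gives
\[
\frac1TH_{\cY}(Tm_i)\ge f+\frac dT\,e+\beta\min\{e,\lambda_i-e\}-\frac4T .
\]
Using (\ref{eq:large}), (\ref{eq:chord}), (\ref{eq:lower}) and $30\gamma^2=0.03\beta\gamma$, we obtain
\begin{equation}\label{eq:marks}
\frac1TH_{\cY}(Tm_i)\ge F(m_i)+0.8\,\beta\gamma\,\omega(m_i).
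\end{equation}
Put also $m_0=0$ and $m_{J+1}=n$. Since $H_{\cY}(0)=0$ and $H_{\cY}(Tn)\ge Tk$, the first inequality in (\ref{eq:gap}) shows that (\ref{eq:marks}) holds at these two points as well.

\textit{Step 3: interleaving.} It remains to spread the gain to the positions between the points $m_i$. Apply Step 2 to $R$ disjoint groups of $T$ input words. This gives $R$ independent words satisfying (\ref{eq:marks}). Cut each of them at the points $Tm_i$. Let $\cZ$ consist of their $R$ first segments, then their $R$ second segments, and so on. The whole map is invertible, so $\Hm(\cZ)\ge Qk$. By (\ref{eq:gap}), this also gives the required bound on the prefix of length $Qn$.

Fix $x\in[0,n)$ with $Qx$ an integer, and choose $i$ with $m_i\le x<m_{i+1}$. The interval $[m_i,m_{i+1}]$ lies in at most two adjacent cells. Put
\[
\lambda=m_{i+1}-m_i,\quad e=F(m_{i+1})-F(m_i),\quad f=F(m_i)+0.7\,\beta\gamma\,\omega(x).
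\]
By (\ref{eq:marks}), each of the $R$ words has prefix min-entropy at least $Tf$ at $Tm_i$ and at least $T(f+e)$ at $Tm_{i+1}$.

Write $R(x-m_i)/\lambda=j+\tau$ with $j$ an integer and $0\le\tau<1$. The first $Qx$ bits of $\cZ$ consist of $j$ prefixes of length $Tm_{i+1}$, one prefix of length $T(m_i+\tau\lambda)$, and $R-j-1$ prefixes of length $Tm_i$. By (\ref{eq:lip}), the intermediate prefix has min-entropy at least
\[
T\max\{f,\ f+e-(1-\tau)\lambda\}\ge T\bigl(f+\tau e-\min\{e,\lambda-e\}\bigr).
\]
The $R$ prefixes are independent. Adding their min-entropies and using (\ref{eq:chord}), (\ref{eq:upper}) and (\ref{eq:shrink}), we get
\begin{align*}
\frac1QH_{\cZ}(Qx)&\ge f+\frac{x-m_i}{\lambda}\,e-\frac{\min\{e,\lambda-e\}}R\\
&\ge F(x)+(0.7\beta\gamma-60\gamma^2)\,\omega(x)\\
&\ge F(x)+2\theta\,\omega(x)\ \ge\ F_{k,(1-\theta)\sigma}(x).
\end{align*}
Finally, $QF_{k,(1-\theta)\sigma}(x)=F_{Qk,(1-\theta)Q\sigma}(Qx)$, so $\cZ$ is sorted as claimed. Every output bit is an input bit or a bit of $\Sigma$, and the latter is a sum of at most three input bits.
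\end{proof}

We can now prove the main theorem by repeating Lemma~\ref{lem:round} and keeping the front of the result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\eps\le1/2$, $L\ge\eps^{-C}$, $b\ge1$, $n=Lb$ and $1\le k\le n$. There is an explicit binary $k\times n$ matrix $\G$ of rank $k$ such that every $\cX=(\cX_1,\dots,\cX_L)$ with independent $b$-bit blocks satisfies
\begin{equation}\label{eq:main}
\Hm(\G\cX)\ge\sum_{j=1}^L\min\{\Hm(\cX_j),\,k/L\}-\eps n .
\end{equation}
In particular, if every block has min-entropy at least $hb$, then $\Hm(\G\cX)\ge\min\{k,hn\}-\eps n$. The corrector is computed by $O(n\log(1/\eps))$ two-input XOR gates in depth $O(\log(1/\eps))$.
\end{theorem}

\begin{proof}
Let $\rho=k/n$. Let $t$ be the least integer with $(1-\theta)^t\le\eps/3$, and put $L_0=n_0Q^t$. Then $t=O(\log(1/\eps))$ and $3/\eps\le L_0\le\eps^{-O(1)}$. Choose $C$ so that $\eps^{-C}\ge3L_0/\eps$ for all $\eps\le1/2$.

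\textit{Case 1:} Suppose that $\Hm(\cX_j)\ge\rho b$ for every $j$. Divide the blocks into groups of $L_0$. At most $\eps n/3$ bits are left over. Within a group, concatenate the blocks into $Q^t$ words of length $n_1=n_0b$. These words are $(\rho n_1,n_1)$-sorted, because $F_{\rho n_1,n_1}\le0$ on $[0,n_1]$.

Apply Lemma~\ref{lem:round} for $t$ rounds, each time to disjoint sets of $Q$ words. Its hypotheses hold initially. They persist because a round multiplies the ratio of $\sigma$ to the word length by $1-\theta$, and the ratio of $\sigma^2$ to the word length by $(1-\theta)^2Q\ge1$. Each group ends as one $(\rho n_2,\sigma)$-sorted word of length $n_2=L_0b$, with $\sigma\le\eps n_2/3$. Keep its first $\lfloor\rho n_2\rfloor$ bits. By (\ref{eq:gap}), their min-entropy is at least
\[
\rho n_2-1-\eps n_2/3\ge(\rho-2\eps/3)\,n_2 .
\]
The groups are independent, so all kept bits together have min-entropy at least $k-\eps n$. There are at most $k$ of them.

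The sorted words and the leftover bits form an invertible linear image of $\cX$. Add further fixed coordinates of this image until exactly $k$ are kept. This does not decrease the min-entropy, and it defines a matrix $\G$ of rank $k$. The circuit has at most $2nt$ gates and depth at most $2t$.

\textit{Case 2:} For general blocks, use the same matrix. Let $\mu_j$ be the distribution of $\cX_j$ and put $e_j=\min\{\Hm(\cX_j),\rho b\}$. The function $2^{e_j-\rho b}\mu_j$ is bounded by $2^{-\rho b}$ and has total mass at most 1. Since $\rho\le1$, it can be increased pointwise to a probability distribution that is still bounded by $2^{-\rho b}$. Applying Case 1 to these distributions gives, for every $y$,
\[
\Prb[\G\cX=y]\le2^{\sum_j(\rho b-e_j)}\,2^{-k+\eps n}=2^{-\sum_je_j+\eps n},
\]
which is (\ref{eq:main}).
\end{proof}

The matrix depends only on $L$, $b$, $k$ and $\eps$. If some blocks fall below the design value $k/L$, the guarantee (\ref{eq:main}) decreases only by the min-entropy that they lack. In coding terms, the kernel of $\G$ is a code of length $L$ and rate $1-k/n$ over the alphabet $\F_2^b$. By (\ref{eq:main}) for uniform distributions on sets, it has at most $2^{\eps n}$ codewords in any product of $L$ sets of size at most $2^{k/L}$.

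\section{Selection of the Correctors}

We now turn to the choice of a corrector for a given source and output requirement. We first treat sources with memory. We then show what linear correctors cannot achieve and construct a quadratic corrector for the strictest requirement. The absolute constant $C$ may be increased from one theorem to the next.

\subsection{Noise Sources With Memory}

Because Theorem~\ref{thm:main} holds for every block length, the blocks can be made much longer than the memory of the source.

\begin{theorem}\label{thm:memory}
There is an absolute constant $C$ with the following property. Let $0<\eps\le1/2$, let $n\ge\eps^{-C}(b+s)$ be a multiple of $b$, and let $1\le k\le n$. There is an explicit binary $k\times n$ matrix $\G$ of rank $k$, with the circuit bounds of Theorem~\ref{thm:main}, such that for every $h$ and every $(b,h,s)$-source $\cX$ of length $n$,
\[
\Hm(\G\cX)\ge\min\{k,hn\}-\eps n .
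\]
\end{theorem}

\begin{proof}
Let $b'$ be the least positive multiple of $b$ with $b'\ge3s/\eps$, so that $b'\le b+3s/\eps$. Put $L'=\lfloor n/b'\rfloor$, $n'=L'b'$ and $k'=\min\{k,n'\}$. For large $C$, we have $n'\ge n-\eps n/3$, and Theorem~\ref{thm:main} applies to $L'$ blocks of length $b'$ with output length $k'$ and accuracy $\eps/3$. Let $\G'$ be its matrix.

The first $n'$ bits of $\cX$ form a $(b',h,s)$-source $\cX'$, with block distributions $\mu'_j$. Bounding each state density by $2^s$ gives
\[
\Prb[\cX'=x]\le2^{L's}\ \Ex_w\prod_{j=1}^{L'}\mu'_j(x_j\mid w_{j-1}),
\]
where $w_0$ is distributed as $\cW_0$ and the other $w_j$ are drawn independently from $\nu$. For fixed $w$, the product is a distribution of independent blocks, each of min-entropy at least $hb'$. Summing over all $x$ with $\G'x=y$ and applying Theorem~\ref{thm:main} yields
\[
\Hm(\G'\cX')\ge\min\{k',hn'\}-\eps n/3-L's .
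\]
Here $L's\le\eps n/3$ and $\min\{k',hn'\}\ge\min\{k,hn\}-\eps n/3$. If $k>n'$, append $k-n'$ of the unused raw bits to the output.
\end{proof}

Thus linear correctors reach the extraction limit up to $o(n)$ bits whenever $b+s=o(n)$. No stationarity, mixing condition or bound on the bias of individual bits is needed.

\subsection{Limits of Linear Correctors}

The next theorem shows that some loss is unavoidable, and that the usual algebraic constructions cannot replace the matrices of Lemma~\ref{lem:expander}. Its first part is the standard subspace obstruction to linear extraction.

\begin{theorem}\label{thm:limits}
Let $0<h<1$, and let $\G$ be a binary $k\times Lb$ matrix. In each of the following cases, there are independent $b$-bit blocks of min-entropy at least $hb$ for which the stated bound holds.
\begin{enumerate}
\item For every $\G$: $\ \Hm(\G\cX)\le k-\min\{k,\lfloor(1-h)b\rfloor\}$.
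\item If $\G$ is a $K\times L$ array of pairwise commuting $b\times b$ matrices: $\ \Hm(\G\cX)\le(h+o(1))k$, where $b\to\infty$ with $K$ and $L$ fixed.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part 1:} Take $\ell=\min\{k,\lfloor(1-h)b\rfloor\}$ rows of $\G$. Let $\cX_j$ be uniform on the vectors orthogonal to the $j$-th blocks of these rows. Then $\Hm(\cX_j)\ge b-\ell\ge hb$, and $\ell$ output bits are always zero.

\textit{Part 2:} Let $q=KL$, $t=\lceil hb\rceil$ and $\delta>0$. Take a maximal chain of subspaces of $\F_2^b$ that are invariant under all $q$ matrices, and choose consecutive members with $\dim U^-<t\le\dim U^+$. The quotient $U^+/U^-$ is a simple module over a commutative algebra. It can therefore be identified with a field $\mathbb{K}$, on which the matrices act as multiplications by $q$ elements.

Let $P_j\subseteq\mathbb{K}$ be the $\F_2$-span of the monomials of degree at most $j$ in these elements. Since $1\le\dim P_j\le(j+1)^q$, some $j$ bounded in terms of $\delta$ and $q$ satisfies $\dim P_{j+1}\le(1+\delta)\dim P_j$.

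If a subspace $V\subseteq\mathbb{K}$ has $\dim V+\dim P_j\le\dim\mathbb{K}$, then $aP_j\cap V=\{0\}$ for some $a\ne0$. Indeed, at most $(|V|-1)(|P_j|-1)<|\mathbb{K}|-1$ non-zero values of $a$ fail. We can thus build a direct sum $V=\bigoplus_la_lP_j$ with $\lfloor(t-\dim U^-)/\dim P_j\rfloor$ summands. All $q$ matrices map $V$ into $\sum_la_lP_{j+1}$, which has dimension at most $(1+\delta)\dim V$.

Take the preimage of $V$ in $U^+$ and adjoin fewer than $\dim P_j$ vectors to obtain a subspace $U$ of dimension $t$. Its images under all $q$ matrices lie in one subspace of dimension at most $(1+\delta)t+O_{\delta,q}(1)$. If the input blocks are uniform on $U$, each of the $K$ output blocks lies in that subspace. As $\delta$ is arbitrary, the claim follows.
\end{proof}

For integer $hb$, $k=hn$ and $\eps<h$, the first part shows that (\ref{eq:main}) requires $L\ge(1-h)/\eps$. The number of blocks in Theorem~\ref{thm:main} is therefore optimal up to the value of the exponent. The second part covers binary codes applied position by position, codes that are linear over $\F_{2^b}$, such as Reed--Solomon codes, and arrays of $b\times b$ circulants.

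\subsection{Quadratic Correctors}

The selection criterion of \cite{GV} asks for output min-entropy at least $k-0.001$, which is stricter than a high average rate. By Theorem~\ref{thm:limits}, no linear corrector meets it for arbitrary blocks once $(1-h)b\ge1$. We show that degree two suffices. The linear stage brings the entropy rate close to 1. The quadratic stage is designed so that the preimages of each output are the walks in a small-bias Cayley graph. A standard hybrid argument for expander walks (cf.\ \cite{INW}) then controls each output probability separately.

\begin{theorem}\label{thm:quadratic}
There is an absolute constant $C$ with the following property. Let $0<\eps\le1/2$ and $\eps\le h\le1$, and let $n\ge\eps^{-C}(b+s)$ be a multiple of $b$. There is an explicit map $\Psi:\F_2^n\to\F_2^k$ of algebraic degree at most 2, with $k\ge(h-\eps)n$, such that for every $(b,h,s)$-source $\cX$ of length $n$ and every $z\in\F_2^k$,
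\[
\bigl|2^k\,\Prb[\Psi(\cX)=z]-1\bigr|\le2^{-\eps^3n/400}.
\]
In particular, $\Hm(\Psi(\cX))\ge k-2^{1-\eps^3n/400}$.
\end{theorem}

\begin{proof}
Put
\[
p=\lceil4/\eps\rceil,\quad n'=b\lfloor n/(pb)\rfloor,\quad m=\lfloor hn'/p\rfloor,\quad\eta=\eps/(40p^2).
\]
For large $C$, we have $n'\ge n/(2p)$, Theorem~\ref{thm:memory} applies to length $n'$ with accuracy $\eta$, and
\begin{equation}\label{eq:params}
m\ge\frac{\eps n'}{2p}\ge\frac{\eps^3n}{100},\qquad p(s+2)\le\frac m5,\qquad pb+p^2\le\frac{\eps n}2 .
\end{equation}
The first inequality also gives $p\eta n'\le m/20$.

\textit{Step 1: the construction.} Take $p$ consecutive parts of $\cX$, each of length $n'$. Apply the corrector of Theorem~\ref{thm:memory} with output length $pm\le hn'$ to each part, and view the results as vectors $\cY_1,\dots,\cY_p\in\F_{2^m}^p$. Define
\[
\psi(u_0,\dots,u_{p-1})=\bigl(u_i+u_0^{2^i+1}\bigr)_{i=1}^{p-1},\qquad
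\Psi(\cX)=\bigl(\psi(\cY_j+\cY_{j+1})\bigr)_{j=1}^{p-1}.
\]
Since $u\mapsto u^{2^i}$ is linear over $\F_2$, the map $\Psi$ has degree at most 2. Its output length is
\[
k=(p-1)^2m\ge(1-2/p)hn-pb-p^2\ge(h-\eps)n .
\]

\textit{Step 2: output probabilities as averages.} Given that the $j$-th part starts in state $w$, consider the joint density of $\cY_j$ and the final state of that part, with respect to counting measure and $\nu$. Let $f_j(y;w,w')$ be $2^{pm}$ times this density. The part is itself a $(b,h,s)$-source, and its final state has conditional density at most $2^s$. Theorem~\ref{thm:memory} therefore gives
\[
0\le f_j\le\Lambda:=2^{s+\eta n'} .
\]

Fix $z=(z_1,\dots,z_{p-1})$. Let $\cV_1$ be uniform on $\F_{2^m}^p$ and let $\cV_{j+1}=\cV_j+\mathcal{D}_j$, where the increments $\mathcal{D}_j$ are drawn independently and uniformly from $\psi^{-1}(z_j)$. Then $(\cV_1,\dots,\cV_p)$ is uniform on the $2^{(2p-1)m}=2^{p^2m-k}$ values of $(\cY_1,\dots,\cY_p)$ that yield $z$. Hence
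\begin{equation}\label{eq:walk}
2^k\,\Prb[\Psi(\cX)=z]=\Ex_w\,\Ex_{\cV}\prod_{j=1}^pf_j(\cV_j;w_{j-1},w_j),
\end{equation}
where $w_0$ is distributed as $\cW_0$ and $w_1,\dots,w_p$ are drawn independently from $\nu$. If all increments were uniform on $\F_{2^m}^p$, the right-hand side would equal 1.

\textit{Step 3: replacing the increments.} Each set $\psi^{-1}(z_j)$ is a translate of
\[
\bigl\{(u,u^3,u^5,u^9,\dots,u^{2^{p-1}+1}):u\in\F_{2^m}\bigr\}.
\]
The exponents are distinct and odd. By (\ref{eq:weil}), every non-trivial additive character $\chi$ satisfies $|\Ex\,\chi(\mathcal{D}_j)|\le\delta:=2^{p-1-m/2}$.

Fix $w$ and replace the increments by uniform ones, one at a time. When $\mathcal{D}_j$ is about to be replaced, average the first $j$ factors in (\ref{eq:walk}) given $\cV_j$, and the remaining factors given $\cV_{j+1}$. Since $\cV_j$ is uniform and independent of $\mathcal{D}_j$, the inner expectation becomes
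\[
\Ex\bigl[\Phi_1(\cV_j)\,\Phi_2(\cV_j+\mathcal{D}_j)\bigr]=\sum_\chi\widehat{\Phi}_1(\chi)\,\widehat{\Phi}_2(\chi)\,\Ex\,\chi(\mathcal{D}_j).
\]
Here $0\le\Phi_1\le\Lambda^j$, $0\le\Phi_2\le\Lambda^{p-j}$, and $\widehat\Phi(\chi)$ is the uniform average of $\Phi\chi$. The replacement deletes exactly the terms with $\chi$ non-trivial. By the Cauchy--Schwarz inequality and Parseval's identity, their sum is at most $\delta\Lambda^p$ in absolute value. By (\ref{eq:params}), the total change is at most
\[
p\,\delta\Lambda^p\le2^{p(s+2)+m/20-m/2}\le2^{-m/4}\le2^{-\eps^3n/400}.
\]
Averaging over $w$ proves the first claim. The second follows from $\log(1+x)\le2x$.
\end{proof}

\subsection{Implementation Cost}

For fixed $\eps$, the correctors of Theorems~\ref{thm:main} and~\ref{thm:memory} have constant depth and a constant number of gates per raw bit, whatever the block length. The corrector of Theorem~\ref{thm:quadratic} needs a further $O(\eps^{-2})$ operations in $\F_{2^m}$. The absolute constants come from Lemmas~\ref{lem:expander} and~\ref{lem:pfr}, and we have not optimized them. The values produced by our proofs are far too large for a hardware design. For independent raw bits, the codes tabulated in \cite{GV} remain the practical choice.

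\section{Conclusion}

We have shown that linear correctors do not need independent bits in order to approach the min-entropy extraction limit. A number of independent blocks polynomial in $1/\eps$, each with a guaranteed min-entropy, suffices to come within $\eps n$ bits of the limit. The same holds for sources whose block length and hidden memory are small compared with $n$. Linear correctors must leave a defect proportional to the block length, and one quadratic layer makes it exponentially small.

Three questions remain open. The first is the optimal exponent in $L\ge\eps^{-C}$, which is at least 1. The second is whether a surplus of min-entropy in some blocks can make up for a shortage in others, so that the sum in (\ref{eq:main}) becomes $\min\{k,\Hm(\cX)\}$. The third is whether Lemma~\ref{lem:count} holds for a small family of matrices with a constant $\kappa$ large enough to be useful in hardware.

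\end{document}
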